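# The Spectral Threshold for Approximating Polarized Communities in Signed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The edges of a signed network are either positive or negative. The 2-Polarized-Communities problem of Bonchi et al. (CIKM 2019) looks for two opposed groups in such a network by maximizing $x^TAx/x^Tx$ over nonzero $x\in\{-1,0,1\}^n$, where $A$ is the signed adjacency matrix. The standard approach rounds the unit leading eigenvector $v$ of $A$.

In this paper we determine how far a polynomial-time algorithm can improve on this approach, in terms of $v$ and the two largest eigenvalues. Fix constants $K>1$ and $0<b\le1$, and consider the networks in which $\lambda_1$ is simple, $\lambda_2\le b\lambda_1$, and $\|v\|_1\|v\|_\infty\le K$. Their approximation threshold is exactly
$$1+b(K-1).$$
Every larger constant ratio is achievable in polynomial time, and every smaller one is NP-hard, even on complete unweighted networks. In particular, for $b=1$ a rescaled rounding of $v$ is optimal unless P = NP.

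We also answer the two approximation questions left open by Bonchi et al. Sign rounding with any threshold, and randomized rounding scaled by $\|v\|_1$, can both return solutions of negative value on unweighted networks whose optimum is linear in $n$.

## 1 Introduction

Polarized discussions tend to involve two camps, each friendly inside and hostile to the other, surrounded by many users who take no side. Bonchi, Galimberti, Gionis, Ordozgoiti and Ruffo [6] model the search for these camps as the 2-Polarized-Communities problem (2PC). Each vertex receives a label $1$, $-1$ or $0$. The quality of the labeling, called its *polarity*, is its Rayleigh quotient with respect to the signed adjacency matrix.

They prove that 2PC is NP-hard and propose two ways to round the unit leading eigenvector $v$. Eigensign takes the signs of its entries. Random-Eigensign keeps the sign of $v_i$ with probability $|v_i|$, and they give it an $O(\sqrt n)$ guarantee. They ask what Eigensign guarantees on unweighted networks, and whether Random-Eigensign improves when its probabilities are multiplied by $\|v\|_1$ or by another factor.

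A worst-case ratio in $n$ says little about a particular network, and the methods of [6] do well in experiments. A practitioner who has computed $v$ faces a more specific question: *given this eigenvector and this spectral gap, what is the best guarantee that any efficient algorithm can offer?*

We answer this question in terms of two numbers, the ratio $\lambda_2/\lambda_1$ and the *spread* $\kappa=\|v\|_1\|v\|_\infty$. Our contributions are the following.

- For constants $K>1$ and $0<b\le 1$, we prove that approximating 2PC within any constant below $1+b(K-1)$ is NP-hard on complete networks with simple $\lambda_1$, $\kappa\le K$ and $\lambda_2\le b\lambda_1$ (Theorem 1). A polynomial-time algorithm achieves every constant above this threshold (Section 4).

- For $b<1$ we determine the best polarity that can be found under the further promise $\mathrm{OPT}\ge c\lambda_1$ (Theorem 2). If the spread is unrestricted and $b,c\in(0,1)$ are fixed, a constant-factor approximation exists exactly when $c>b$, assuming P ≠ NP.

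- The eigenvector certifies that $\lambda_1/\kappa\le \mathrm{OPT}\le\lambda_1$. We prove that it is NP-hard to tell which end of this interval the optimum is near. This holds even if the ends differ by a factor $2^{(\log n)^\theta}$, for any fixed $\theta<1$ (Theorem 3).

- We answer both questions of [6] in the negative, by explicit examples (Section 4.1).

Section 2 reviews earlier work and Section 5 lists open questions. The hardness proofs are in the Appendix.

## 2 Background and related work

**Polarized communities.** The formulation of [6] has been extended to $k$ conflicting groups by Tzeng et al. [13]. Related work studies local searches from seed vertices [15], large balanced subgraphs [12], and objectives that favor groups of similar size [2]. When every vertex must join one of the two groups, the problem becomes correlation clustering with two clusters, which has an approximation scheme on complete networks [10]. Our lower bounds hold on complete networks.

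**Quadratic programming with a ratio objective.** With arbitrary edge weights, 2PC is the QP-Ratio problem of Bhaskara, Charikar, Manokaran and Vijayaraghavan [4]. Theirs is the closest earlier work. They give an $\tilde O(n^{1/3})$-approximation by semidefinite programming and rule out an approximation scheme unless P = NP. They also exclude all constant factors under an average-case hypothesis on random $k$-AND, and remark that the available techniques seem unable to do so from P ≠ NP. We know of no stronger published NP-hardness result for QP-Ratio or 2PC, and of no earlier tight result in terms of spectral parameters.

**Hardness of geometric problems.** Encoding a constraint satisfaction problem in a linear subspace is an established technique; see Guruswami et al. [11]. Bhattiprolu [5] recently proved almost-polynomial hardness of maximizing $\|f\|_2/\|f\|_1$ over a subspace, under randomized quasi-polynomial reductions. That work embeds sums of Euclidean norms into $\ell_1$, and enforces membership in a subspace by a quadratic penalty. We use both devices.

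Our subspaces must meet different requirements. They must control $\|f\|_2^2/(\|f\|_1\|f\|_\infty)$, which has to be almost $1$ for some vector in the yes case. They must also contain a known vector that is almost optimal in the no case. This vector becomes the leading eigenvector, and it is what makes the threshold exact.

**Algorithmic tools.** Our rounding lemma is essentially the one-dimensional case of [4, Lemma 2.2]. Enumerating the few nonconcave directions of a quadratic program is due to Vavasis [14].

## 3 Problem statement

A signed network on $n$ vertices is given by a symmetric matrix $A\in\{-1,0,1\}^{n\times n}$ with zero diagonal. We assume $A\neq0$. The network is *complete* if all off-diagonal entries are nonzero. A *solution* is a nonzero vector in $\{-1,0,1\}^n$.

> **Problem 1 (2PC [6]).** Given $A$, find a solution $x$ of maximum polarity $x^TAx/x^Tx$.

Write $\mathrm{OPT}$ for the maximum and $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $A$. A single edge gives polarity $1$, so $1\le\mathrm{OPT}\le\lambda_1$.

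When $\lambda_1$ is simple, with eigenvector $v$, the *spread* of the network is
$$\kappa=\frac{\|v\|_1\|v\|_\infty}{\|v\|_2^2}.$$
It lies in $[1,\sqrt n]$, and it equals $1$ exactly when $v$ is a multiple of a solution.

> **Problem 2 (2PC$(K,b)$).** Solve 2PC on networks in which $\lambda_1$ is simple, $\kappa\le K$, and $\lambda_2\le b\lambda_1$.

For $b=1$ the last condition is vacuous. Our main result is the following.

**Theorem 1.** *Fix $K>1$, $0<b\le1$ and $0<\varepsilon<b(K-1)$. Then 2PC$(K,b)$ can be approximated within $1+b(K-1)+\varepsilon$ in deterministic polynomial time. Approximating it within $1+b(K-1)-\varepsilon$ is NP-hard, even on complete networks.*

This ratio is the worst point of a curve, which we can also determine.

**Theorem 2.** *Fix $K>1$, $0<b<1$ and $1/K<c<1$. Let*
$$\varphi=\max\Big\{\frac1K,\ \frac{c-b}{1-b}\Big\},$$
*and fix $0<\varepsilon<c-\varphi$. On instances of 2PC$(K,b)$ with $\mathrm{OPT}\ge c\lambda_1$, a solution of polarity at least $(\varphi-\varepsilon)\lambda_1$ can be found in polynomial time. On complete instances of 2PC$(K,b)$, it is NP-hard to distinguish $\mathrm{OPT}\ge c\lambda_1$ from $\mathrm{OPT}\le(\varphi+\varepsilon)\lambda_1$.*

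Letting $K$ grow reveals a transition at $c=b$. For $c\le b$, every constant factor is NP-hard. For $c>b$, the guarantee $(c-b)/(1-b)$ is positive, and its proof uses no bound on the spread.

The bound $\lambda_1/\kappa$ remains sharp when the spread grows with $n$.

**Theorem 3.** *Fix $0<\theta<1$ and let $\delta=2^{-(\log n)^\theta}$. For complete networks with simple $\lambda_1$, it is NP-hard to distinguish between the following cases:*

1. $\mathrm{OPT}\ge(1-\delta)\lambda_1$;
2. $\mathrm{OPT}\le(1+\delta)\lambda_1/\kappa$ *and* $\kappa\ge1/\delta$.

All three lower bounds come from one reduction, given in the Appendix. Its intended solution has two parts. A *core*, which is visible in the eigenvector, makes up a fraction $a\approx1/\kappa$ of the solution. The remainder selects a satisfying assignment for each constraint of a hard constraint satisfaction instance.

Negative edges force every solution of positive polarity close to a subspace in which taking the core means paying for the remainder too. The eigenvector divides the remainder evenly among all possible selections. It pays the full cost and gains almost nothing from them, so rounding it yields about $a\lambda_1$. Making definite selections gains a further $(1-a)b\lambda_1$, but auxiliary vertices make this too expensive unless the selections are consistent. The ratio between the two outcomes is $1+b(1/a-1)$.

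## 4 Algorithms

We describe the algorithms in exact arithmetic. Eigendecompositions of integer symmetric matrices, and maxima of concave quadratics over polytopes, can be computed to polynomially many bits in polynomial time. The resulting errors are absorbed by $\varepsilon$.

**Lemma 1.** *From any nonzero $w\in\mathbb R^n$ one can compute in polynomial time a solution $\mathrm{Round}(w)$ of polarity at least $w^TAw/(\|w\|_1\|w\|_\infty)$.*

*Proof.* Scale $w$ so that $\|w\|_\infty=1$, and define
$$F(x)=x^TAx-\frac{w^TAw}{\|w\|_1}\,\|x\|_1.$$
Then $F(w)=0$. Since $A$ has zero diagonal, $F$ is affine in $x_i$ as $x_i$ ranges between $0$ and $\operatorname{sgn}(w_i)$. Starting from $w$, move each fractional coordinate in turn to an endpoint that does not decrease $F$.

The final vector $x$ is nonzero, since coordinates of magnitude $1$ are never moved. It satisfies $F(x)\ge0$ and $\|x\|_1=x^Tx$. ∎

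In particular, $\mathrm{Round}(v)$ has polarity at least $\lambda_1/\kappa$. It is a derandomization of Random-Eigensign with the probabilities multiplied by $1/\|v\|_\infty$. By Theorem 1, its guarantee is optimal for $b=1$ unless P = NP.

A spectral gap allows more. We state the algorithm with a fixed integer parameter $r\ge1$. Theorems 1 and 2 need only $r=1$.

> **Algorithm 1 (Gap-Round).** Input: $A$ with $n>r$, and $\varepsilon>0$.
>
> 1. Set $\beta=\max\{\lambda_{r+1},0\}$. Split $A-\beta I$ into its positive and negative spectral parts, $A-\beta I=W^TW-B$, with $W\in\mathbb R^{r\times n}$ and $B\succeq0$.
> 2. For each $k\in\{1,\dots,n\}$ and each $t\in[-n,n]^r$ whose entries are multiples of $1/\lceil r/\varepsilon\rceil$, maximize the concave function
> $$g_t(x)=2t^TWx-\|t\|_2^2-x^TBx$$
> subject to $\|x\|_\infty\le1$ and $\|x\|_1\le k$.
> 3. Apply Round to $v$ and to every nonzero maximizer found. Output the best of these solutions and a single-edge solution of polarity $1$.

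**Theorem 4.** *For fixed $r$, Gap-Round runs in time polynomial in $n$ and $1/\varepsilon$. If $\lambda_1$ is simple, the polarity $P$ of its output satisfies*
$$P\ge\max\Big\{1,\ \frac{\lambda_1}{\kappa}-\varepsilon\Big\},\qquad \mathrm{OPT}\le\Big(1-\frac{\beta}{\lambda_1}\Big)P+\beta+\varepsilon .$$

*Proof.* There are polynomially many pairs $(k,t)$, which gives the running time. The first inequality follows from Lemma 1. For the second we may assume $\mathrm{OPT}>\beta+\varepsilon$. Observe that
$$g_t(x)=x^T(A-\beta I)x-\|Wx-t\|_2^2.$$

Let $x^*$ be an optimal solution, with $k$ nonzero entries. Since $\|Wx^*\|_2^2\le\lambda_1k\le n^2$, some grid point $t$ has $\|Wx^*-t\|_2^2\le\varepsilon$. Let $x$ be the maximizer for this pair $(k,t)$. Then
$$0<k(\mathrm{OPT}-\beta-\varepsilon)\le g_t(x^*)\le g_t(x)\le x^TAx-\beta\|x\|_2^2\le\Big(1-\frac\beta{\lambda_1}\Big)x^TAx,$$
where the last step uses $x^TAx\le\lambda_1\|x\|_2^2$. In particular $x\ne0$, and Lemma 1 gives $x^TAx\le P\|x\|_1\|x\|_\infty\le Pk$. Dividing by $k$ finishes the proof. ∎

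*Proof of the algorithmic parts of Theorems 1 and 2.* Take $r=1$ and put $b'=\beta/\lambda_1\le b$. Since $\beta=b'\lambda_1\le b'K(P+\varepsilon)$ and $P\ge1$,
$$\mathrm{OPT}\le\big(1+b(K-1)+(K+1)\varepsilon\big)P .$$

If $b<1$ and $\mathrm{OPT}\ge c\lambda_1$ with $c<1$, then also
$$P\ \ge\ \frac{(c-b')\lambda_1-\varepsilon}{1-b'}\ \ge\ \frac{c-b}{1-b}\,\lambda_1-\frac{\varepsilon}{1-b}.$$
Both claims follow by rescaling $\varepsilon$, using $\lambda_1\ge1$ and $P\ge\lambda_1/K-\varepsilon$. ∎

The same argument works for every fixed $r$. Theorems 1 and 2 therefore remain true when the promise $\lambda_2\le b\lambda_1$ is weakened to $\lambda_{r+1}\le b\lambda_1$.

### 4.1 Limits of the practical enhancements

The experiments of [6] use two enhancements. Eigensign keeps only the vertices with $|v_i|\ge\tau$, for a threshold $\tau$. Random-Eigensign uses the probabilities $\min\{1,\|v\|_1|v_i|\}$. Both can fail on networks with small spread and a very large spectral gap.

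**Proposition 1.** *For each $k\ge1$ there is a connected signed network on $n=46k$ vertices with $\lambda_1=3k+1$, $\lambda_2=1$, $\kappa=66/31$ and $\mathrm{OPT}>n/33$, on which the following hold.*

1. *For every threshold $\tau\ge0$, Eigensign returns either the zero vector or a solution of negative polarity.*
2. *Random-Eigensign scaled by $\|v\|_1$ has expected polarity below $-0.4k$, for all large $k$.*

*Proof.* Take three cliques $X,Y_1,Y_2$ of negative edges, with sizes $4k,21k,21k$. Join every vertex of $X$ to every vertex of $Y_1\cup Y_2$ by a positive edge. If the entries of $x$ sum to $s_0,s_1,s_2$ on the three cliques, then
$$x^TAx=2s_0(s_1+s_2)-s_0^2-s_1^2-s_2^2+\|x\|_2^2. \tag{1}$$

The matrix $A-I$ has rank at most three. The vectors with constant values $(6,1,1)$, $(0,1,-1)$ and $(-7,4,4)$ on the cliques are eigenvectors of $A-I$, with eigenvalues $3k$, $-21k$ and $-28k$. This gives $\lambda_1$ and $\lambda_2$, as well as $\kappa=66k\cdot6/(186k)=66/31$. By Lemma 1, $\mathrm{OPT}\ge\lambda_1/\kappa>1.4k>n/33$.

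Up to sign, a nonzero output of Eigensign is the indicator vector of $X$ or the all-ones vector. By (1), their numerators are $-16k^2+4k$ and $-562k^2+46k$. Both are negative.

Scaled Random-Eigensign takes all of $X$, and takes each other vertex independently with probability $11/31$. Thus $s_0=4k$, while $s_1/k$ and $s_2/k$ converge in probability to $231/31$. By (1), the polarity divided by $k$ converges in probability to
$$\frac{-7522/961}{586/31}<-0.41 .$$
This quotient is bounded by $46$ in absolute value, so its expectation has the same limit. ∎

On these networks Gap-Round comes within an additive $1+\varepsilon$ of the optimum.

No other multiplier improves the order $\sqrt n$ of the worst-case ratio either, as a variant of the star example in [4] shows. Take the disjoint union of a positive star with $k^2$ leaves and a positive clique on $k$ vertices. The leading eigenvector has eigenvalue $k$ and vanishes on the clique. Every rescaling therefore returns a solution inside the star, of polarity below $2$, while $\mathrm{OPT}\ge k-1=\Omega(\sqrt n)$.

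## 5 Conclusions and Future Work

Under constant bounds on the spread and on $\lambda_2/\lambda_1$, we have determined the approximation threshold of 2PC, assuming P ≠ NP. Without a spectral gap, rounding the eigenvector at the scale $1/\|v\|_\infty$ already gives the best guarantee. With a gap, convex optimization improves the guarantee, by as much as any polynomial-time algorithm can.

Several questions remain. Our results do not determine the best ratio as a function of $n$ alone. Our hard networks are dense, and we do not know whether the same threshold holds for networks of large but bounded degree. They also have negative eigenvalues much larger in magnitude than $\lambda_1$, and it would be interesting to find the exact threshold when $|\lambda_n|/\lambda_1$ is bounded as well.

## A Appendix

**Hardness (Theorems 1–3).** A constraint satisfaction instance $\Phi$ has $m$ constraints, each reading $q$ distinct variables over an alphabet $\Sigma$ with $|\Sigma|\ge2$. Let $\operatorname{val}(\Phi)$ be the largest fraction of constraints satisfied by one assignment. We assume that every variable is read by some constraint. We also assume that every constraint is satisfiable on its own, since otherwise $\Phi$ is recognizably a no-instance.

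We use the following form of the PCP theorem.

**Theorem 5** (Dinur et al. [8]; see also [9, Theorem 1.5])**.** *For every $0<\theta<1$ there is a constant $q$ such that, for instances of arity $q$ with $|\Sigma|\le m$, it is NP-hard to distinguish $\operatorname{val}(\Phi)=1$ from $\operatorname{val}(\Phi)\le2^{-(\log m)^\theta}$.*

Our reduction has the following properties.

**Proposition 2.** *Let $1/\gamma\ge10$ be an integer, and let $a,b\in(0,1)$ be multiples of $\gamma$. From $\Phi$ one can construct, in time polynomial in $m$, $|\Sigma|^q$ and $1/\gamma$, a complete signed network and a number $\sigma>0$ such that:*

1. *$\lambda_1$ is simple, $|\lambda_1/\sigma-1|\le\gamma$, $\lambda_2/\sigma\le b+\gamma$, and $\kappa\le(1+9\gamma)/a$;*
2. *if $\operatorname{val}(\Phi)=1$, then $\mathrm{OPT}/\sigma\ge a+b-ab-8\gamma$;*
3. *if $\operatorname{val}(\Phi)\le\gamma^{4q+4}$, then $\mathrm{OPT}/\sigma\le a+7\gamma$.*

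We first define a norm that detects inconsistent selections. We then build this norm into a subspace, and finally turn the subspace into a network.

**A norm that detects inconsistency.** Let $R$ be the least power of two with $R\ge\max\{|\Sigma|^q,1/\gamma\}$. For each constraint $T$, list its satisfying assignments as $\alpha_{T,1},\dots,\alpha_{T,R}$, with repetitions, so that each appears at least once. We work with arrays $x\in\mathbb R^{m\times R}$ and write $x_T$ for the row of constraint $T$.

Let $d_y$ be the number of constraints that read the variable $y$, so that $\sum_yd_y=qm$. For each variable $y$ and symbol $s\in\Sigma$, define a *cell* and its weight by
$$C(y,s)=\{(T,j): T\text{ reads }y,\ \alpha_{T,j}(y)=s\},\qquad \omega_{C(y,s)}=\frac{\lceil\sqrt{d_y}\,\rceil}{qm}.$$
One further cell $C_0$ contains all pairs $(T,j)$ and has weight $\lceil\sqrt m\,\rceil/m$.

Write $x_C$ for $x$ with the entries outside $C$ set to zero, and put
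$$\mu(x)=\frac{\|x\|_2^2}{m},\qquad Z(x)=\sum_C\omega_C\|x_C\|_2 .$$

**Lemma 2.** *If $\|x_T\|_2\le1$ for every $T$, then $\mu(x)\le\operatorname{val}(\Phi)^{1/(2q+2)}\,Z(x)$.*

*Proof.* Write $\mu=\mu(x)$ and $Z=Z(x)$, and assume $\mu>0$. Define
$$p_y(s)=\frac{\|x_{C(y,s)}\|_2^2}{d_y},\qquad Z_y=\sum_s\sqrt{p_y(s)}.$$
The hypothesis gives $\sum_sp_y(s)\le1$. The choice of weights gives
$$Z\ge\sqrt\mu\qquad\text{and}\qquad Z\ge\frac1{qm}\sum_yd_yZ_y. \tag{2}$$

Assign the variables independently, giving $y$ the symbol $s$ with probability $\pi_y(s)=\sqrt{p_y(s)}/Z_y$. If $Z_y=0$, assign $y$ arbitrarily. For each pair $(T,j)$ with $x_{T,j}\ne0$, the quantity
$$U_{T,j}=\frac1q\sum_{y\text{ read by }T}\pi_y\big(\alpha_{T,j}(y)\big)^{-1/2}$$
is finite. By the AM–GM inequality, the random assignment agrees with $\alpha_{T,j}$ with probability at least $U_{T,j}^{-2q}$. Since $\sum_jx_{T,j}^2\le1$, it satisfies $T$ with probability at least $\sum_jx_{T,j}^2U_{T,j}^{-2q}$, where the sum runs over the nonzero entries.

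Let $\mathbb E$ denote expectation over a pair $(T,j)$ drawn with probability $x_{T,j}^2/(m\mu)$. Averaging over $T$ and applying Jensen's inequality gives
$$\operatorname{val}(\Phi)\ge\mu\,\mathbb E[U^{-2q}]\ge\mu\,(\mathbb E\,U)^{-2q}.$$

To bound $\mathbb E\,U$, group its terms by cell:
$$\mu\,\mathbb E\,U=\frac1{qm}\sum_{y,s:\ p_y(s)>0}d_y\,p_y(s)\,\pi_y(s)^{-1/2}=\frac1{qm}\sum_yd_yZ_y^{1/2}\sum_sp_y(s)^{3/4}.$$
By Cauchy–Schwarz,
$$\sum_sp_y(s)^{3/4}\le\Big(\sum_sp_y(s)^{1/2}\Big)^{1/2}\Big(\sum_sp_y(s)\Big)^{1/2}\le Z_y^{1/2}.$$
The second inequality in (2) now gives $\mu\,\mathbb E\,U\le Z$, and the first gives $\mu\ge(\mu/Z)^2$. Hence
$$\operatorname{val}(\Phi)\ge\mu\,(\mu/Z)^{2q}\ge(\mu/Z)^{2q+2}.\qquad∎$$

**The subspace.** In the next lemma, $u$ is the future leading eigenvector and $f^*$ is the intended solution.

**Lemma 3.** *Within the time bound of Proposition 2, one can construct a rational subspace $L\subseteq\mathbb R^N$, a rational vector $u\in L$ and a number $D>0$ with the following properties.*

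1. *$\|u\|_\infty=1$, $\|u\|_1\le(1+5\gamma)D$, and $aD\le\|u\|_2^2\le(a+2\gamma)D$.*
2. *If $\operatorname{val}(\Phi)=1$, some $f^*\in L$ has $\|f^*\|_\infty=1$, $\|f^*\|_1\le(1+5\gamma)D$, $\|f^*\|_2^2\ge D$, and $\langle f^*,u\rangle\ge aD$.*
3. *If $\operatorname{val}(\Phi)\le\gamma^{4q+4}$, every $f\in L$ has $\|f\|_2^2\le(a+3\gamma)\|f\|_1\|f\|_\infty$.*

*Proof.* Let $H$ be the $R\times R$ Sylvester–Hadamard matrix. Its entries are $\pm1$, its first row is all ones, and $H^TH=HH^T=RI$.

Let $\Omega\subseteq\{-1,1\}^{m\times R}$ be a multiset whose uniformly random element $\xi$ has unbiased, 4-wise independent entries. One can be constructed in time polynomial in $mR$ [1]. For any array $w$, we have $\mathbb E\langle\xi,w\rangle^2=\|w\|_2^2$ and $\mathbb E\langle\xi,w\rangle^4\le3\|w\|_2^4$. Hölder's inequality then gives the standard estimate [3]
$$\tfrac12\|w\|_2\le\mathbb E\,|\langle\xi,w\rangle|\le\|w\|_2. \tag{3}$$

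For $z\in\mathbb R$ and $x\in\mathbb R^{m\times R}$, consider the following weighted coordinates.

| Kind | Index | Value | Weight of each |
|---|---|---|---|
| core | a single coordinate | $z$ | $a$ |
| selection | $(T,j)$ | $x_{T,j}$ | $(1-a)/m$ |
| Hadamard | $(T,j)$ | $(Hx_T)_j$ | $\gamma/(mR)$ |
| probe | a cell $C$ and $\xi\in\Omega$ | $\gamma\langle\xi,x_C\rangle/(mR)$ | $mR\,\omega_C/\lvert\Omega\rvert$ |

Let $D=qmR|\Omega|/\gamma$, so that $D$ times each weight is a positive integer. Let $f(z,x)\in\mathbb R^N$ be the vector that repeats each value $D$ times its weight. The dimension $N$ is polynomially bounded. Define
$$L=\Big\{f(z,x):\ \sum_jx_{T,j}=z\text{ for every }T\Big\}.$$

The probes have two properties that we use throughout.

- Every probe value has magnitude at most $\gamma\|x\|_\infty$.
- By (3), the probes contribute between $\gamma Z(x)/2$ and $\gamma Z(x)$ to $\|f(z,x)\|_1/D$.

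*Part 1.* Let $\bar x$ have all entries $1/R$, and set $u=f(1,\bar x)$. For each $y$, Cauchy–Schwarz gives
$$\sum_s\|\bar x_{C(y,s)}\|_2\le\sqrt{|\Sigma|\,d_y/R}\le\sqrt{d_y}.$$
Also $\|\bar x\|_2\le\sqrt m$, so $Z(\bar x)\le4$.

Since $H\bar x_T=(1,0,\dots,0)$, we obtain $\|u\|_\infty=1$ and $\|u\|_1/D\le1+\gamma/R+4\gamma$. Moreover,
$$a\le\|u\|_2^2/D\le a+\frac1R+\frac\gamma R+4\gamma^2\le a+2\gamma .$$

*Part 2.* Fix an assignment that satisfies $\Phi$. For each $T$, choose one $j$ such that $\alpha_{T,j}$ agrees with it, and let $x^*_T$ be the $j$-th unit vector. Set $f^*=f(1,x^*)$.

For each $y$, the array $x^*$ is nonzero on just one cell $C(y,s)$, where it has norm $\sqrt{d_y}$. Also $\|x^*\|_2=\sqrt m$, so $Z(x^*)\le4$. All Hadamard values are $\pm1$, and the three norm bounds follow.

The core contributes $aD$ to $\langle f^*,u\rangle$. The selection and Hadamard coordinates contribute nonnegative amounts. So do the probes of each cell, because
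$$\mathbb E\big[\langle\xi,x^*_C\rangle\langle\xi,\bar x_C\rangle\big]=\langle x^*_C,\bar x_C\rangle\ge0 .$$

*Part 3.* By homogeneity, it suffices to consider $f=f(z,x)\in L$ with $\|f\|_\infty=1$. Put $\ell=\|f\|_1/D$. Each row of $x$ sums to $z$, so
$$\ell\ge a|z|+(1-a)|z|\ge z^2.$$

The Hadamard coordinates give $\|x_T\|_2^2=\|Hx_T\|_2^2/R\le1$, so Lemma 2 applies. Together with $\ell\ge\gamma Z(x)/2$, it yields $\mu(x)\le\gamma^2Z(x)\le2\gamma\ell$. Summing over the four kinds of coordinates and using $a\ge\gamma$,
$$\|f\|_2^2/D\le az^2+(1-a)\mu(x)+\gamma\mu(x)+\gamma\ell\le(a+3\gamma)\ell .\qquad∎$$

**From matrices to complete networks.** We now simulate an arbitrary symmetric matrix, including its diagonal, by a signed network. Below, $J$ is the $M\times M$ all-ones matrix. For $f\in\mathbb R^N$, the vector $\hat f\in\mathbb R^{NM}$ repeats each entry of $f$ exactly $M$ times.

**Lemma 4.** *Let $S$ be a rational symmetric $N\times N$ matrix with entries of magnitude at most $\Lambda$, where $\Lambda\ge1$, and let $0<\eta<1$. In time polynomial in the input size and $\Lambda/\eta$, one can construct an integer $M$ and a complete network $A$ on $n=NM$ vertices with the following property. For $\sigma=M/\Lambda$, the matrix $E=A/\sigma-S\otimes J/M$ satisfies*
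$$\|E\|_{\mathrm{op}}\le\eta\qquad\text{and}\qquad\|E\hat f\|_\infty\le\eta\|f\|_\infty\ \text{ for all }f\in\mathbb R^N .$$

*Proof.* Choose an odd prime $p=O((N\Lambda/\eta)^3)$ with $3N\Lambda\sqrt p\ln p\le\eta(p-1)$, and let $M=p-1$. Let $t_{ij}=t_{ji}\in\{0,\dots,M\}$ be an integer nearest to $M(1+S_{ij}/\Lambda)/2$.

The vertices are the pairs $(i,g)$ with $1\le i\le N$ and $g\in\mathbb F_p^*$. Join distinct vertices $(i,g)$ and $(j,h)$ by a positive edge if $gh\bmod p\in\{1,\dots,t_{ij}\}$, and by a negative edge otherwise.

Let $A'$ be the matrix obtained by applying this rule on the diagonal too. Block $(i,j)$ of $A'-(S/\Lambda)\otimes J$ has entries $F(gh)$, where
$$F(w)=2\cdot\mathbf 1[w\le t_{ij}]-1-S_{ij}/\Lambda\qquad(1\le w\le M).$$
After its columns are permuted by $h\mapsto h^{-1}$, this block is a convolution on $\mathbb F_p^*$. Its singular values are therefore $|\sum_wF(w)\chi(w)|$, where $\chi$ ranges over the multiplicative characters.

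For the trivial character the sum is the common row sum, which has magnitude at most $1$ by the choice of $t_{ij}$. For any other character, the Pólya–Vinogradov inequality [7] states that $|\sum_{w=1}^t\chi(w)|\le\sqrt p\ln p$ for all $t$. Thus every block has norm at most $2\sqrt p\ln p$.

Since $A'-A$ is diagonal with entries $\pm1$, we conclude that
$$\|\sigma E\|_{\mathrm{op}}\le2N\sqrt p\ln p+1,\qquad\|\sigma E\hat f\|_\infty\le(N+1)\|f\|_\infty .$$
Both claims follow from the choice of $p$. ∎

**Proof of Proposition 2.** Take $L$, $u$ and $D$ from Lemma 3, and let $\Pi$ be the orthogonal projection onto $L$. Set
$$\Lambda=\frac N{\gamma^2},\qquad\eta=\frac{\gamma^2}{8N^2\Lambda},\qquad S=(1-b)\frac{uu^T}{\|u\|_2^2}+b\,\Pi-\Lambda(I-\Pi).$$
The matrix $S$ has eigenvalue $1$ on $u$, eigenvalue $b$ on $L\cap u^\perp$, and eigenvalue $-\Lambda$ on $L^\perp$. Its entries thus have magnitude at most $\Lambda$. Apply Lemma 4 to obtain $A$, $\sigma$ and $E$, and write $Q=A/\sigma$.

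*Spectrum.* The matrix $S\otimes J/M$ has eigenvalue $1$ on $\hat u$, and its other eigenvalues lie in $\{b,0,-\Lambda\}$. By Weyl's inequality, the largest eigenvalue $\lambda$ of $Q$ satisfies $|\lambda-1|\le\eta$, and all the others are at most $b+\eta\le1-\gamma/2$. In particular, $\lambda$ is simple.

*Spread.* Let $v$ be the orthogonal projection of $\hat u$ onto the leading eigenspace of $Q$, and let $e=\hat u-v$. Since $(I-Q)\hat u=-E\hat u$,
$$\frac\gamma2\|e\|_2\le\|(I-Q)e\|_2\le\|(I-Q)\hat u\|_2\le\eta\sqrt n .$$
Each row of $Q$ has Euclidean norm at most $\sqrt n/\sigma$, and $n/\sigma=N\Lambda$. Hence $\|Qe\|_\infty\le2\eta N\Lambda/\gamma$.

Now use the identity $\lambda e=(\lambda-1)\hat u-E\hat u+Qe$. As $\lambda\ge1/2$, it gives
$$\|e\|_\infty\le2\big(2\eta+2\eta N\Lambda/\gamma\big)\le8\eta N\Lambda/\gamma=\gamma/N .$$

At least $M=n/N$ entries of $\hat u$ have magnitude $1$. It follows that $\|e\|\le\gamma\|\hat u\|$ in each of the norms $\ell_1$, $\ell_2$ and $\ell_\infty$. Thus $v\ne0$. Using $\|v\|_2^2=\|\hat u\|_2^2-\|e\|_2^2$ and Lemma 3(1),
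$$\kappa\le\frac{(1+\gamma)^2}{1-\gamma^2}\cdot\frac{1+5\gamma}{a}\le\frac{1+9\gamma}a .$$

*Completeness.* Suppose $\operatorname{val}(\Phi)=1$, and take $f^*$ from Lemma 3(2). Then
$$\frac{f^{*T}Sf^*}{\|f^*\|_1}\ge\frac1{1+5\gamma}\Big((1-b)\frac{a^2}{a+2\gamma}+b\Big)\ge a+b-ab-7\gamma .$$
The vector $w=\widehat{f^*}$ has $\|w\|_\infty=1$, and so $\|w\|_2^2\le\|w\|_1$. Therefore
$$w^TQw\ge Mf^{*T}Sf^*-\eta\|w\|_2^2\ge(a+b-ab-8\gamma)\|w\|_1 .$$
Lemma 1 gives the lower bound on $\mathrm{OPT}$.

*Soundness.* Suppose $\operatorname{val}(\Phi)\le\gamma^{4q+4}$. We first show that
$$f^TSf\le(a+6\gamma)\|f\|_1\qquad\text{for every }f\in[-1,1]^N. \tag{4}$$
We may assume $f^TSf>0$. Write $f=f'+f''$ with $f'\in L$ and $f''\in L^\perp$. Then
$$0<f^TSf\le\|f'\|_2^2-\Lambda\|f''\|_2^2,$$
so $\|f''\|_2\le\gamma\|f\|_2/\sqrt N$. This implies $\|f''\|_\infty\le\gamma$ and $\|f''\|_1\le\gamma\|f\|_2\le\gamma\|f\|_1$. Applying Lemma 3(3) to $f'$ gives
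$$f^TSf\le\|f'\|_2^2\le(a+3\gamma)(1+\gamma)^2\|f\|_1\le(a+6\gamma)\|f\|_1,$$
which proves (4).

Now let $x$ be any solution, and let $f_i$ be its average over the $M$ vertices $(i,g)$. Then $f\in[-1,1]^N$ and $M\|f\|_1\le x^Tx$. By (4),
$$x^TQx\le Mf^TSf+\eta\,x^Tx\le(a+7\gamma)\,x^Tx .\qquad∎$$

**Proof of the hardness part of Theorem 2.** Let $a_*=\varphi+\varepsilon/2$. Then $1/K<a_*<1$ and $a_*+b-a_*b>c$.

Take a small constant $\gamma$ with $1/\gamma$ an integer. Choose multiples $a_0,b_0$ of $\gamma$ with $|a_0-a_*|\le\gamma$ and $b-4\gamma\le b_0\le b-3\gamma$. Apply Proposition 2, with parameters $a_0$ and $b_0$, to the instances of Theorem 5 for $\theta=1/2$. The reduction runs in polynomial time. Instances of bounded size can be solved directly, so we may assume that $m$ is large enough for the no-instances to have value at most $\gamma^{4q+4}$.

For small enough $\gamma$, the network satisfies
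$$\kappa\le\frac{1+9\gamma}{a_0}\le K,\qquad\frac{\lambda_2}{\lambda_1}\le\frac{b-2\gamma}{1-\gamma}\le b,$$
so it is an instance of 2PC$(K,b)$. Again for small enough $\gamma$, the yes and no cases give, respectively,
$$\frac{\mathrm{OPT}}{\lambda_1}\ge\frac{a_0+b_0-a_0b_0-8\gamma}{1+\gamma}\ge c,\qquad\frac{\mathrm{OPT}}{\lambda_1}\le\frac{a_0+7\gamma}{1-\gamma}\le\varphi+\varepsilon .\qquad∎$$

**Proof of the hardness part of Theorem 1.** For $b<1$, apply Theorem 2 with $c=b+(1-b)/K$ and a sufficiently small error. Here $\varphi=1/K$, so $c/\varphi=1+b(K-1)$.

For $b=1$, every instance of 2PC$(K,b')$ with $b'<1$ is an instance of 2PC$(K,1)$. Take $b'$ sufficiently close to $1$. ∎

**Proof of Theorem 3.** Apply Theorem 5 with an exponent $\theta'\in(\theta,1)$, and set
$$k=\Big\lfloor2^{(\log m)^{\theta'}/(8q+8)}\Big\rfloor,\qquad\gamma=\frac1{k^2},\qquad a=\frac1k,\qquad b=1-\gamma .$$
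The no-instances have value at most $\gamma^{4q+4}$. Proposition 2 constructs a network in time $m^{O(1)}$. Since $n\le m^{O(1)}$ and $\theta'>\theta$, we have $k\delta\to\infty$.

In the yes case,
$$\mathrm{OPT}\ge(1-9\gamma)\sigma\ge\big(1-O(k^{-2})\big)\lambda_1.$$

In the no case, $\mathrm{OPT}\le(1+7/k)\sigma/k$ and $\kappa\le(1+9\gamma)k$, so
$$\mathrm{OPT}\le\big(1+O(1/k)\big)\lambda_1/\kappa.$$
In this case Lemma 1 also gives $\kappa\ge\lambda_1/\mathrm{OPT}\ge k/2$ for large $k$. As $k\delta\to\infty$, these bounds imply the two cases of the theorem for all large $m$. ∎
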